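\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\renewcommand{\arraystretch}{1.3}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}_N(\Theta)}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\normf}[1]{\|#1\|_{L_2(\mu)}}

\begin{document}

\begin{center}
{\bf\LARGE Quadratic Gating Mixture of Experts:\\[3pt] A Short Proof of the Voronoi Bound}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

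\begin{abstract}
The main theorem of Akbarian, Nguyen, Han and Ho on over-specified quadratic gating mixtures of experts bounds a Voronoi loss on the parameters by the $L_2$ distance between regression functions. We give a short elementary proof of this bound, with the same loss and the same exponents. We expand the gates in the input rather than in the parameters, and test the result in a single direction. This removes the multi-index calculus and the case analysis, and needs only two derivatives of the expert.

The theorem is false as printed, so we prove it with three corrections: the fitted gates are normalized, some true expert is fitted at most once, and the independence condition includes the exponential gate factors. Counterexamples show that none of the three can be dropped. We also prove what remains true without the last two. The experts and their total gate weights are recovered for every number of fitted components. Under the original independence condition, for almost all true gates, the bound holds locally, and it holds globally exactly when the model is identifiable.
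\end{abstract}

\section{Introduction}
\label{sec:introduction}
A mixture of experts (MoE) averages several regression functions with weights that depend on the input \cite{jacobs}. Akbarian, Nguyen, Han and Ho \cite{source} relate self-attention to an MoE whose weights are a softmax of quadratic scores, and study least squares estimation in that model when too many experts are fitted. Their main result \cite[Theorem 3.3]{source} is the inequality
\begin{equation}
\label{eq:source}
\normf{f_G-f_{G_*}}\gtrsim\cL_1(G,G_*).
\end{equation}
Here $f_G$ and $f_{G_*}$ are the fitted and true regression functions, and $\cL_1$ is a Voronoi loss on the parameters. The inequality turns a rate for the regression function into a rate for each parameter.

The argument in \cite{source} expands gates and experts jointly, to high order, in all of their parameters. It then merges the derivatives that coincide, and treats diagonal and off-diagonal entries of the gate matrices separately. Most of this work can be avoided. Derivatives of a gate coincide because they produce the same monomial in the input, so an expansion in the input merges them automatically.

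The statement itself needs care. As printed, for all fitted $G$ and under the condition called poly-strong identifiability, \eqref{eq:source} is false: its left side can vanish while its right side does not. Two causes are known from related models, namely common shifts of the gates \cite{jiang,demystifying} and duplication of all the experts \cite{zhang}. We exhibit a third. Poly-strong identifiability does not prevent a gate from cancelling against an expert.

\medskip\noindent
\textbf{Contributions.} We make three contributions.

\medskip\noindent
\textbf{1. A short proof.} Theorem~\ref{thm:main} is inequality \eqref{eq:source} with these three defects corrected. Its proof consists of one lemma and one limiting argument, and includes the identifiability of the model (see Table~\ref{tab:compare}). It also covers the monomial gate. We prove the regression rate directly, so no result of \cite{source} is used.

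\medskip\noindent
\textbf{2. Necessity of the corrections.} Proposition~\ref{prop:counter} shows that the theorem fails if any one of the corrections is dropped.

\medskip\noindent
\textbf{3. The remaining cases.} Theorem~\ref{thm:generic} keeps the original independence condition and shows that, for almost all true gates, non-identifiability is the only obstacle to the bound. Theorem~\ref{thm:all} allows every expert to be duplicated and retains the expert estimation rate. Neither result is needed for Theorem~\ref{thm:main}.

\begin{table}[ht]
\caption{The two arguments compared. The integer $\bar r\geq4$ grows with the over-specification.}
\label{tab:compare}
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Argument of \cite{source}} & \textbf{This paper}\\
\hline
Gate expansion & in all parameters, then regrouped & in the input\\
Expert derivatives & up to order $\bar r$ & up to order $2$\\
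Gate matrices & diagonal and off-diagonal cases & one unit vector\\
Structure & local part, global part, identifiability & one sequence\\
Regression rate & bracketing entropy theorem & union bound over a net\\
\hline
\end{tabular}
\end{table}

\noindent
\textbf{Organization.} Section~\ref{sec:prelim} describes the model and its symmetries, and Section~\ref{sec:theory} states the results. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendix~\ref{app:proofs}, and the examples and counterexamples are in Appendix~\ref{app:ident}.

\medskip\noindent
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and use the usual multi-index notation. Vectors carry the Euclidean norm and matrices the operator norm; other choices change only constants. For a polynomial, or a tuple of polynomials and matrices, $\|\cdot\|$ is the sum of the absolute values of all coefficients. The symbols $\partial^\gamma$, $\nabla$ and $\nabla^2$ act on the expert parameter. Constants hidden in $\lesssim$ may depend on the model and on $G_*$, but not on $G$ or $n$. Functions are linearly independent if no nontrivial finite linear combination of them vanishes $\mu$-almost everywhere (a.e.).

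\section{Preliminaries}
\label{sec:prelim}

\subsection{Quadratic Gating MoE}
A component is a tuple $(A,b,c,\eta)$, where $A$ is a symmetric $d\times d$ matrix, $b\in\RR^d$, $c\in\RR$ and $\eta\in\RR^q$. We take $A$ symmetric because the model sees only its quadratic form. For a set $\Theta$ of components, $\cM$ is the set of lists of between $1$ and $N$ members of $\Theta$, written as mixing measures $G=\sum_i e^{c_i}\delta_{(A_i,b_i,\eta_i)}$. Given an expert function $\cE(x,\eta)$, put
\[
w_i=e^{c_i},\qquad s_i(x)=x^\top A_ix+b_i^\top x,\qquad D_G=\sum_iw_ie^{s_i},\qquad f_G=\frac1{D_G}\sum_iw_ie^{s_i}\cE(\cdot,\eta_i).
\]
The true measure $G_*\in\cM$ has $N^*<N$ components, which we mark with a star. We abbreviate $f_*=f_{G_*}$, $D_*=D_{G_*}$ and $\cE_j=\cE(\cdot,\eta_j^*)$.

\subsection{Shifts and Duplication}
A \emph{shift} adds one common triple to every $(A_i,b_i,c_i)$. It leaves $f_G$ unchanged, so the fitted gates must be normalized before they are compared with the true ones.

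Let $\cW_j$ be the set of indices $i$ for which $\eta_j^*$ is the true expert parameter nearest to $\eta_i$, with ties going to the smallest $j$. These \emph{expert cells} are unaffected by shifts. If some expert cell is a singleton, take the last such cell $\cW_{j_0}=\{i_0\}$, and let $\overline G$ be the shift of $G$ for which
\begin{equation}
\label{eq:align}
(A_{i_0},b_{i_0},c_{i_0})=(A_{j_0}^*,b_{j_0}^*,c_{j_0}^*).
\end{equation}
Otherwise let $\overline G=G$. We call $\overline G$ the \emph{aligned} version of $G$.

We call $G$ \emph{fully duplicated} if $|\cW_j|\geq2$ for every $j\in[N^*]$. This cannot happen when $N<2N^*$.

\section{Convergence Analysis of Quadratic Gating MoE}
\label{sec:theory}

\subsection{Quadratic Polynomial Gate}
We observe $Y_i=f_*(X_i)+\varepsilon_i$ for $i\in[n]$. The inputs $X_i$ are i.i.d.\ with law $\mu$ on $\cX\subset\RR^d$, and the errors $\varepsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the inputs. The least squares estimator $\widehat G_n$ minimizes $\sum_i(Y_i-f_G(X_i))^2$ over $\cM$.

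\medskip\noindent
\textbf{Universal assumptions.} We keep the following assumptions of \cite{source}.

\emph{(A.1) The set $\cX$ is bounded and $\Theta$ is compact. With $\Omega$ denoting the set of expert parameters occurring in $\Theta$, the function $\cE$ is bounded on $\cX\times\Omega$ and is Lipschitz in $\eta$, uniformly in $x$.}

\emph{(A.2) The true gates are normalized by $(A^*_{N^*},b^*_{N^*},c^*_{N^*})=0$.}

\emph{(A.3) No two of $\eta_1^*,\dots,\eta_{N^*}^*$ are equal.}

\medskip\noindent
We do not need the further assumption in \cite{source} that some true score is nonconstant.

\begin{theorem}[Regression estimation rate]
\label{thm:regression}
We have $\normf{f_{\widehat G_n}-f_*}=\OP(\sqrt{\log(n)/n})$.
\end{theorem}

\noindent
This is \cite[Theorem 3.1]{source}. A direct proof is in Appendix~\ref{app:regression}.

\medskip\noindent
\textbf{System of polynomial equations.} Define polynomials $h_k$ by
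\begin{equation}
\label{eq:h}
e^{\beta t+\alpha t^2}=\sum_{k\geq0}h_k(\beta,\alpha)t^k,\qquad\text{so that}\qquad h_k(\beta,\alpha)=\sum_{n_1+2n_2=k}\frac{\beta^{n_1}\alpha^{n_2}}{n_1!\,n_2!}.
\end{equation}
For $m\geq2$, the Ho--Nguyen order $\bar r(m)$ \cite{honguyen} is the least $r$ such that every real solution of
\begin{equation}
\label{eq:system}
\sum_{i=1}^mw_ih_k(\beta_i,\alpha_i)=0,\qquad k=1,\dots,r,
\end{equation}
with all $w_i>0$ has $\beta_1=\dots=\beta_m=0$. Zhang and Zhang \cite{zhang} proved that $\bar r(m)=2m$. Our main proof uses only the definition and the fact that $4\leq\bar r(m)<\infty$, as does \cite{source}.

\medskip\noindent
\textbf{Independence conditions.} Poly-strong identifiability \cite[Definition 3.2]{source} asks that $\cE$ be twice differentiable in $\eta$ and that, for every $N$ and all distinct $\eta_1,\dots,\eta_N$, the functions
\begin{equation}
\label{eq:poly}
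x^\nu\,\partial^\gamma\cE(x,\eta_j),\qquad |\gamma|\leq r,\quad|\nu|\leq2(r-|\gamma|),\quad r=\bar r(N-N^*+1),
\end{equation}
be linearly independent. The proofs in \cite[Appendix A.2, Step 3, and Proposition B.1]{source} apply this condition to combinations whose coefficients also contain the exponentials $e^{s_i}$. We therefore put the exponentials into the definition. We also drop all derivatives of order above two.

\begin{definition}[Gated strong identifiability]
\label{def:gated}
An expert function is \emph{gated strongly identifiable} if it is twice differentiable in $\eta$ on a neighborhood of $\Omega$ and the functions
\[
x^\nu e^{s(x)}\,\partial^\gamma\cE(x,\eta)
\]
are linearly independent. Here $\nu\in\mathbb N^d$, $|\gamma|\leq2$, $\eta\in\Omega$, and $s$ ranges over the polynomials of degree at most two with $s(0)=0$.
\end{definition}

\noindent
This condition lets us \emph{compare coefficients}. Suppose that a finite sum $\sum_{\gamma,\eta}R_{\gamma,\eta}\,\partial^\gamma\cE(\cdot,\eta)$ vanishes a.e., and that each $R_{\gamma,\eta}$ is a linear combination of functions $x^\nu e^{s}$. Then each $R_{\gamma,\eta}$ vanishes on all of $\RR^d$.

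\medskip\noindent
\textbf{Example.} If $\mu$ has a Lebesgue density, then $\cE(x,\eta)=\exp\big(\sum_{u=1}^d\eta_ue^{x_u^3}\big)$ satisfies both independence conditions (Proposition~\ref{prop:example}).

\subsubsection{Gated Strongly Identifiable Experts}
Write $\omega_i=(A_i,b_i,\eta_i)$. The Voronoi cell $\cV_j$ \cite{manole} is the set of $i$ such that $\|\omega_i-\omega_j^*\|\leq\|\omega_i-\omega_l^*\|$ for all $l$. Put $\Delta A_{ij}=A_i-A_j^*$, and define $\Delta b_{ij}$ and $\Delta\eta_{ij}$ likewise. The loss of \cite{source} is
\begin{align*}
\cL_1(G,G_*)={}&\sum_{j=1}^{N^*}\Big|\sum_{i\in\cV_j}w_i-w_j^*\Big|+\sum_{j:|\cV_j|=1}\sum_{i\in\cV_j}w_i\big[\|\Delta A_{ij}\|+\|\Delta b_{ij}\|+\|\Delta\eta_{ij}\|\big]\\
&+\sum_{j:|\cV_j|>1}\sum_{i\in\cV_j}w_i\big[\|\Delta A_{ij}\|^{\bar r(|\cV_j|)/2}+\|\Delta b_{ij}\|^{\bar r(|\cV_j|)}+\|\Delta\eta_{ij}\|^2\big].
\end{align*}
It vanishes exactly when $G=G_*$ as measures.

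\begin{theorem}
\label{thm:main}
Let $\cE$ be gated strongly identifiable. Then
\begin{equation}
\label{eq:main}
\normf{f_G-f_*}\gtrsim\cL_1(\overline G,G_*)
\end{equation}
for all $G\in\cM$ that are not fully duplicated. In particular, \eqref{eq:main} holds on all of $\cM$ when $N<2N^*$.
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:main}. If the last true expert is fitted by one component, normalized as in (A.2), then $\overline G=G$ and \eqref{eq:main} is exactly \eqref{eq:source}.

By Theorem~\ref{thm:regression}, the aligned estimator has loss $\OP(\sqrt{\log(n)/n})$ on the event that it is not fully duplicated. On that event, parameters fitted by one component converge at the rate $(\log(n)/n)^{1/2}$. In a cell of size $m\geq2$, the exponent $1/2$ becomes $1/\bar r(m)$ for $A_j^*$, $1/(2\bar r(m))$ for $b_j^*$ and $1/4$ for $\eta_j^*$. These are the rates stated in \cite{source}.

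\subsubsection{Poly-strongly Identifiable Experts}
Under the original condition the model need not be identifiable, and then \eqref{eq:main} cannot hold. For almost all true gates, nothing else can go wrong.

\begin{theorem}
\label{thm:generic}
Let $\cE$ be poly-strongly identifiable, and fix $\eta_1^*,\dots,\eta_{N^*}^*$. For all true gate parameters $(A_j^*,b_j^*,c_j^*)_{j<N^*}$ outside a Lebesgue null set, the following hold.
\begin{enumerate}
\item[(a)] There is $\epsilon>0$ such that \eqref{eq:main} holds for all $G\in\cM$ that are not fully duplicated and satisfy $\cL_1(\overline G,G_*)\leq\epsilon$.
\item[(b)] Let $\mathcal K\subseteq\cM$ be a closed set of lists with no fully duplicated member, such as $\cM$ itself when $N<2N^*$. Then \eqref{eq:main} holds on $\mathcal K$ if and only if every $G\in\mathcal K$ with $f_G=f_*$ a.e.\ has $\overline G=G_*$ as measures.
\end{enumerate}
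\end{theorem}

\noindent
The proof is in Appendix~\ref{app:generic}.

\subsubsection{Fully Duplicated Experts}
In a fully duplicated fit the individual gates are not identifiable, even up to a shift. One can still recover the experts and the total softmax weight that each of them receives. Define
\[
\cL_0(G,G_*)=\sum_{j=1}^{N^*}\sup_{\cX}\bigg|\sum_{i\in\cW_j}\frac{w_ie^{s_i}}{D_G}-\frac{w_j^*e^{s_j^*}}{D_*}\bigg|+\sum_{j=1}^{N^*}\sum_{i\in\cW_j}w_i\|\Delta\eta_{ij}\|^2.
\]

\begin{theorem}
\label{thm:all}
Let $\cE$ be gated strongly identifiable. For every $N$, we have $\normf{f_G-f_*}\gtrsim\cL_0(G,G_*)$ on all of $\cM$. Hence $\cL_0(\widehat G_n,G_*)=\OP(\sqrt{\log(n)/n})$.
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:all}. Thus the expert estimation rate $(\log(n)/n)^{1/4}$ needs neither alignment nor any restriction on $N$.

\subsection{Quadratic Monomial Gate}
For the monomial gate, every component in $\Theta$ has $b=0$. The corresponding loss $\cL_3$ of \cite{source} is $\cL_1$ with each $\bar r(|\cV_j|)$ replaced by $4$.

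\begin{theorem}
\label{thm:mono}
For the monomial gate, Theorem~\ref{thm:main} holds with $\cL_3$ in place of $\cL_1$.
\end{theorem}

\noindent
This is the corrected form of \cite[Theorem 3.7]{source}. The proof is in Appendix~\ref{app:mono}.

\section{Related Work}
\label{sec:related}
\textbf{Voronoi bounds for MoE.} The model, the losses $\cL_1$ and $\cL_3$, and the rates are due to Akbarian et al.\ \cite{source}, who build on the analysis of linear scores by Nguyen, Ho and Rinaldo \cite{leastsquares}. We know of no other proof of their bound. Voronoi losses were introduced by Manole and Ho \cite{manole}. We keep the standard device of normalizing a Taylor expansion and passing to a limiting linear relation, which goes back to Chen \cite{chen}. Nguyen et al.\ \cite{sparse} obtain inverse bounds by interpolation and test functions, but for Gaussian MoE densities with a known number of experts.

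\medskip\noindent
\textbf{Identifiability of softmax gates.} Jiang and Tanner \cite{jiang} treat the shift symmetry, and Nguyen, Nguyen and Ho \cite{demystifying} build it into their losses through an infimum over shifts. Our alignment chooses one shift explicitly. The duplication counterexample is due to Zhang and Zhang \cite{zhang}, who call it synchronized replication and use it to refute Voronoi bounds for softmax gating Gaussian MoE. They suggest restricting the fitted class or changing the loss. Theorems~\ref{thm:main} and \ref{thm:all} do these two things for quadratic gating regression.

\medskip\noindent
\textbf{Tools.} The system \eqref{eq:system}, and the rescaling that leads to it, come from Ho and Nguyen \cite{honguyen}. Its generating function \eqref{eq:h} is used in \cite{zhang}. Reduction to one direction is familiar from the learning of Gaussian mixtures \cite{kalai}. The proof of Theorem~\ref{thm:regression} is a standard finite-class argument in the style of Barron \cite{barron}. Lemma~\ref{lem:tail}, which serves only Theorem~\ref{thm:all}, is an instance of Bautin's method of Taylor domination; see Yomdin \cite{yomdin}.

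\section{Discussion}
\label{sec:discussion}
Three choices make the proof short. First, we clear the fitted denominator rather than the true one, so the error becomes linear in the mixing measure. Second, we expand the gates in the input, so the system \eqref{eq:system} appears directly along a line. Third, the coefficient of the expert Hessian is positive semidefinite and its trace is the expert loss, so no higher derivative of the expert is needed.

\medskip\noindent
\textbf{Limitations.} We prove a corrected theorem, because the printed one is false. Definition~\ref{def:gated} does not follow from poly-strong identifiability, and under the latter we obtain only Theorem~\ref{thm:generic}. Both conditions are restrictive. In particular, the experts $\beta_2\varphi(\beta_1^\top x+\beta_0)$ offered as examples in \cite{source} satisfy neither, because $\partial\cE/\partial\beta_1=x\,\partial\cE/\partial\beta_0$; this relation is noted in \cite{leastsquares}. As in \cite{source}, the constants depend on $G_*$ and are not explicit.

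\medskip\noindent
\textbf{Future directions.} It would be useful to extend the argument to these ridge experts, and to determine how the constants degenerate as two true experts approach each other.

\appendix
\bigskip
\begin{center}
\textbf{\Large Supplement to ``Quadratic Gating Mixture of Experts:\\ A Short Proof of the Voronoi Bound''}
\end{center}

\noindent
Appendix~\ref{app:proofs} proves the theorems in the order of their statement. The main proof, in Appendix~\ref{app:main}, is independent of the others. Appendix~\ref{app:ident} gives the counterexamples and verifies the example.

\section{Proof of Theoretical Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:regression}}
\label{app:regression}
By (A.1), the functions $g=f_G-f_*$ are bounded by a constant $B$ and are Lipschitz in the parameters for the supremum norm. For $n\geq2$, this class therefore contains a $1/n$-net in that norm with at most $n^C$ elements. Put
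\[
Z(g)=\sum_{i=1}^n\big(2\varepsilon_ig(X_i)-g(X_i)^2\big),\qquad\lambda=\frac1{4\sigma^2}.
\]
Choose $\kappa>0$ with $e^{-\lambda y/2}\leq1-\kappa y$ for $0\leq y\leq B^2$. Integrating out the noise gives
\[
\mathbb E\,e^{\lambda Z(g)}=\big(\mathbb E\,e^{-\lambda g(X_1)^2/2}\big)^n\leq\exp\big(-\kappa n\normf g^2\big).
\]
By Markov's inequality and a union bound, with probability at least $1-1/n$ every $g$ in the net satisfies
\[
\lambda Z(g)+\kappa n\normf g^2\leq(C+1)\log n.
\]
The function $\widehat g=f_{\widehat G_n}-f_*$ has $Z(\widehat g)\geq0$, by the definition of least squares. A net point $g$ within $1/n$ of $\widehat g$ thus has $-Z(g)\leq2B+\frac2n\sum_i|\varepsilon_i|=\OP(1)$. Hence $\normf g^2=\OP(\log(n)/n)$, and the same holds for $\widehat g$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The following lemma handles the gates of one cell.

\begin{lemma}
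\label{lem:gate}
Let $(w_i,A_i,b_i)_{i\in[m]}$ range over a compact set on which $w_i>0$ and $A_i$ is symmetric. Put $p_i(x)=x^\top A_ix+b_i^\top x$ and
\[
(r,\ell)=\begin{cases}\big(2,\ \|A_1\|+\|b_1\|\big)&\text{if }m=1,\\[2pt]
\big(\bar r(m),\ \sum_i[\|A_i\|^{\bar r(m)/2}+\|b_i\|^{\bar r(m)}]\big)&\text{if }m\geq2.\end{cases}
\]
Let $T_i$ be the Taylor polynomial of order $r$ of $e^{p_i}$ at $x=0$. Then:
\begin{enumerate}
\item[(a)] for each fixed $x$, we have $e^{p_i(x)}-T_i(x)=o(\ell)$ as $\ell\to0$;
\item[(b)] for all $w\in\RR$, we have $\big\|\sum_iw_iT_i-w\big\|\gtrsim\big|\sum_iw_i-w\big|+\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\max_i\max\{\|b_i\|,\|A_i\|^{1/2}\}$. It is bounded, $\rho^r\lesssim\ell$, and we may assume $\rho>0$. By \eqref{eq:h}, the homogeneous part of degree $k$ of $e^{p_i}$ is $h_k(b_i^\top x,x^\top A_ix)$. Its absolute value is at most $(\rho\|x\|)^kh_k(1,1)$. Summing over $k>r$ gives $O(\rho^{r+1})$, which proves (a).

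In (b), the constant term of the polynomial is $\sum_iw_i-w$. If $m=1$, the parts of degrees one and two are $w_1b_1^\top x$ and $w_1x^\top(A_1+\frac12b_1b_1^\top)x$. Their coefficients control $\|b_1\|$ and then $\|A_1\|$.

Let $m\geq2$. Since the $A_i$ are symmetric, there is a unit vector $v$ for which the numbers
\[
\beta_i=b_i^\top v/\rho,\qquad\alpha_i=v^\top A_iv/\rho^2\qquad(i\in[m])
\]
have maximum absolute value $1$. For $k\in[r]$, the part of degree $k$ of $\sum_iw_iT_i$ takes at $v$ the value $\rho^kS_k$, where $S_k=\sum_iw_ih_k(\beta_i,\alpha_i)$. These $S_k$ cannot all vanish. Otherwise every $\beta_i$ would be zero by the definition of $\bar r(m)$, and then $0=S_4=\frac12\sum_iw_i\alpha_i^2$ would make every $\alpha_i$ zero too. By compactness in $(w_i,\beta_i,\alpha_i)_i$, we get $\max_{k\in[r]}|S_k|\gtrsim1$. Since $\rho^k\gtrsim\rho^r\geq\ell/(2m)$, this proves (b).
\end{proof}

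Suppose that the theorem fails. Then there is a sequence of aligned measures $G$, none fully duplicated, with
\[
L:=\cL_1(G,G_*)>0\qquad\text{and}\qquad\normf{f_G-f_*}/L\to0.
\]
We suppress the index of the sequence. The shifts in \eqref{eq:align} are bounded, so all parameters stay in a compact set. In particular $L$ is bounded, and the weights are bounded away from $0$ and $\infty$. After passing to a subsequence, the number of components and the cells $\cW_j$ are constant and all parameters converge. We mark their limits with a circle. The limit $G^\circ$ satisfies $f_{G^\circ}=f_*$ a.e.

\medskip\noindent
\textbf{Step 1 - Identifying the limit.} Clearing denominators gives
\[
D_*\sum_iw_i^\circ e^{s_i^\circ}\cE(\cdot,\eta_i^\circ)=D_{G^\circ}\sum_jw_j^*e^{s_j^*}\cE_j\qquad\text{a.e.}
\]
Compare coefficients. They are all positive, so the same expert parameters occur on both sides. Hence $\cW_j=\{i:\eta_i^\circ=\eta_j^*\}\neq\emptyset$, and
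\begin{equation}
\label{eq:limit}
\sum_{i\in\cW_j}w_i^\circ e^{s_i^\circ-s_j^*}=w_j^*\,D_{G^\circ}/D_*\qquad\text{on }\RR^d,\text{ for every }j.
\end{equation}
As $G$ is not fully duplicated, some cell is a singleton, so \eqref{eq:align} holds for an index $j_0$. Taking $j=j_0$ in \eqref{eq:limit} gives $D_{G^\circ}=D_*$. Thus for every $j$ the left side of \eqref{eq:limit} is the constant $w_j^*$, and Lemma~\ref{lem:gate}(b) gives $s_i^\circ=s_j^*$ for $i\in\cW_j$. Therefore $\omega_i\to\omega_j^*$ for $i\in\cW_j$, and eventually $\cV_j=\cW_j$.

\medskip\noindent
\textbf{Step 2 - Taylor expansion.} For $i\in\cV_j$, put $p_i=s_i-s_j^*$ and $u_i=\eta_i-\eta_j^*$. Since $\sum_jw_j^*e^{s_j^*}(\cE_j-f_*)=0$, we have the identity
\begin{equation}
\label{eq:identity}
D_G(f_G-f_*)=\sum_je^{s_j^*}\Big[\Big(\sum_{i\in\cV_j}w_ie^{p_i}-w_j^*\Big)(\cE_j-f_*)+\sum_{i\in\cV_j}w_ie^{p_i}\big(\cE(\cdot,\eta_i)-\cE_j\big)\Big].
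\end{equation}
Apply Lemma~\ref{lem:gate} to the $p_i$ of each cell. Both its quantity $\ell$ and $\|u_i\|^2$ tend to zero and are $O(L)$. So, at each fixed $x\in\cX$,
\[
e^{p_i}=T_i+o(L),\qquad e^{p_i}\to1,\qquad\cE(\cdot,\eta_i)-\cE_j=u_i^\top\nabla\cE_j+\tfrac12u_i^\top\nabla^2\cE_j\,u_i+o(L).
\]
Let $\xi=(P_j,Q_j,H_j)_{j\in[N^*]}$, where
\[
P_j=\sum_{i\in\cV_j}w_iT_i-w_j^*,\qquad Q_j=\sum_{i\in\cV_j}w_iT_iu_i,\qquad H_j=\sum_{i\in\cV_j}w_iu_iu_i^\top.
\]
Then \eqref{eq:identity} becomes $D_G(f_G-f_*)=\Lambda(\xi)+o(L)$ pointwise, for the fixed linear map
\[
\Lambda(\xi)=\sum_je^{s_j^*}\Big[P_j\,(\cE_j-f_*)+Q_j^\top\nabla\cE_j+\tfrac12\operatorname{tr}(H_j\nabla^2\cE_j)\Big].
\]
Moreover $\|\xi\|\gtrsim L$. Indeed, $P_j$ controls the weight and gate terms of $L$ by Lemma~\ref{lem:gate}(b). The expert term is $\|Q_j(0)\|$ in a singleton cell and $\operatorname{tr}H_j$ in any other cell. Finally, $P_{j_0}=0$ by \eqref{eq:align}.

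\medskip\noindent
\textbf{Step 3 - Linear independence.} The $P_j$ and $Q_j$ have bounded degree and the $H_j$ are symmetric matrices, so $\xi$ lies in a fixed finite-dimensional space. Along a subsequence, $\xi/\|\xi\|$ converges, and $(f_G-f_*)/\|\xi\|$, which tends to zero in $L_2(\mu)$, tends to zero a.e. By Step 2, the limit of $\xi/\|\xi\|$ is a unit vector that violates the implication
\begin{equation}
\label{eq:injective}
P_{j_0}=0\quad\text{and}\quad\Lambda(\xi)=0\text{ a.e.}\qquad\Longrightarrow\qquad\xi=0.
\end{equation}
But \eqref{eq:injective} is true. Multiply $\Lambda(\xi)=0$ by $D_*$, substitute $D_*f_*=\sum_jw_j^*e^{s_j^*}\cE_j$, and compare coefficients. The first and second derivatives of the experts give $Q_j=0$ and $H_j=0$. The coefficient of $\cE_j$ gives
\[
D_*P_j=w_j^*\sum_le^{s_l^*}P_l.
\]
Taking $j=j_0$ shows that the sum on the right is zero, so every $P_j$ is zero. This contradiction proves the theorem. \qed

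\subsection{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}
Appendix~\ref{app:main} uses the independence condition only in Step 1 and in \eqref{eq:injective}. We replace these two uses.

\medskip\noindent
\textbf{The implication \eqref{eq:injective}.} Let $r=\bar r(N-N^*+1)\geq4$. When all cells are nonempty, each has at most $N-N^*+1$ elements. Since $\bar r$ is nondecreasing, the $P_j$ and $Q_j$ then have degree at most $r$. Fix $j_0$ and a basis $(\xi_a)$ of the space of such tuples with $P_{j_0}=0$. Then \eqref{eq:injective} holds on this space exactly when the functions $D_*\Lambda(\xi_a)$ have nonzero Gram determinant in $L_2(\mu')$, where
\[
\mathrm d\mu'=\Big(1+\sum_j\sum_{|\gamma|\leq2}|\partial^\gamma\cE_j|^2\Big)^{-1}\mathrm d\mu.
\]
Since $\cX$ is bounded, this determinant is a real-analytic function on the whole space of true gate parameters.

When all these parameters are zero, $e^{s_j^*}=1$ and $D_*=N^*$. The coefficients compared in Step 3 are then polynomials of degree at most $r\leq2(r-2)$, so the independence of \eqref{eq:poly} justifies the comparison. The determinant is therefore not identically zero, and its zero set is Lebesgue null. We exclude the union of these sets over $j_0$.

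\medskip\noindent
\textbf{Step 1.} We need a violating sequence whose expert cells are nonempty and whose aligned atoms satisfy $\omega_i\to\omega_j^*$ for $i\in\cW_j$. If (a) fails, there is a violating sequence with $L\to0$. It has these properties because the weights are bounded below.

In (b), the condition is necessary because $\cL_1$ vanishes only at $G_*$. Conversely, assume the condition and take a violating sequence in $\mathcal K$. Before alignment, a subsequence converges to some $G'\in\mathcal K$ with $f_{G'}=f_*$ a.e., so $\overline{G'}=G_*$. The expert parameters of $G'$ are then exactly the true ones. Hence the expert cells along the sequence are eventually those of $G'$, which are nonempty, and the aligned sequence converges to $\overline{G'}=G_*$.

In both cases Steps 2 and 3 give a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:all}}
\label{app:all}
Here we need a version of Lemma~\ref{lem:gate}(a) for weights of either sign.

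\begin{lemma}
\label{lem:tail}
For each $m$ there are $K$, $C$ and $\epsilon>0$ such that the sums $S_k=\sum_{i=1}^ma_ih_k(\beta_i,\alpha_i)$ satisfy
\[
\Big|\sum_{k>K}S_k\Big|\leq C\,\|(\beta,\alpha)\|\max_{0\leq k\leq K}|S_k|\qquad\text{for all }a\in\RR^m\text{ and }\|(\beta,\alpha)\|\leq\epsilon.
\]
\end{lemma}

\begin{proof}
By Hilbert's basis theorem, finitely many polynomials $S_0,\dots,S_K$ generate the ideal of $\RR[a,\beta,\alpha]$ generated by all the $S_k$. Give $a_i,\beta_i,\alpha_i$ the degrees $0,1,2$, so that $S_k$ is homogeneous of degree $k$. For $k>K$ we can then write $S_k=\sum_{l\leq K}g_{kl}S_l$ with $g_{kl}$ homogeneous of degree $k-l>0$. So $S_k$ lies in the ideal generated by the products $\beta_iS_l$ and $\alpha_iS_l$ with $l\leq K$.

Let $J$ be the ideal generated by these products in the ring of convergent complex power series in $(a,\beta,\alpha)$. This ring is Noetherian and local \cite[Chapter II]{gunning}. With $\mathfrak m$ its maximal ideal, Krull's intersection theorem gives $\bigcap_t(J+\mathfrak m^t)=J$ \cite[Chapter 10]{atiyah}. The tail $\sum_{k>K}S_k$ is an entire function. It lies in every $J+\mathfrak m^t$, because each monomial of $S_k$ has ordinary degree at least $k/2$. Hence it lies in $J$, which gives the inequality near the origin. Both sides scale in the same way with $a$, so the restriction on $a$ can be removed.
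\end{proof}

Suppose that $\normf{f_G-f_*}/L\to0$ along a sequence, where now $L=\cL_0(G,G_*)>0$. Pass to a subsequence as in Appendix~\ref{app:main}. The part of Step 1 up to \eqref{eq:limit} does not use a singleton cell, and it gives $u_i=\eta_i-\eta_j^*\to0$ for $i\in\cW_j$. Expanding only the experts, we get, pointwise,
\begin{equation}
\label{eq:all}
D_*D_G(f_G-f_*)=\sum_j\sum_{|\gamma|\leq2}R_{j\gamma}\,\partial^\gamma\cE_j+o(L),
\end{equation}
where
\[
R_{j0}=D_*\sum_{i\in\cW_j}w_ie^{s_i}-D_Gw_j^*e^{s_j^*},\qquad R_{j\gamma}=D_*\sum_{i\in\cW_j}w_ie^{s_i}\frac{u_i^\gamma}{\gamma!}\quad(\gamma\neq0).
\]
Taking $\gamma=0$, and $\gamma$ equal to twice a coordinate vector, shows that $L\lesssim\sum_{j,\gamma}\sup_\cX|R_{j\gamma}|$.

Each $R_{j\gamma}$ is a linear combination of the exponentials $e^{s_i+s_l^*}$, whose exponents converge. Group them by the limit $s$ of the exponent, and factor out $e^s$. Apply Lemma~\ref{lem:tail} to each group, taking for $\beta$ and $\alpha$ the values at $x$ of the linear and quadratic parts of $s_i+s_l^*-s$. These tend to zero uniformly on $\cX$, and each $S_k$ becomes a homogeneous polynomial of degree $k$ in $x$. We obtain polynomials $P_{j\gamma s}=\sum_{k\leq K}S_k$ of bounded degree such that, uniformly on $\cX$,
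\[
R_{j\gamma}=\sum_se^sP_{j\gamma s}+o(M),\qquad M=\sum_{j,\gamma,s}\|P_{j\gamma s}\|.
\]
In particular $M\gtrsim L$. Divide \eqref{eq:all} by $M$ and pass to a subsequence as in Step 3. The limit is a nontrivial linear relation among the functions $x^\nu e^s\partial^\gamma\cE_j$, contrary to Definition~\ref{def:gated}. The rate now follows from Theorem~\ref{thm:regression}. \qed

\subsection{Proof of Theorem~\ref{thm:mono}}
\label{app:mono}
Lemma~\ref{lem:gate} uses the definition of $\bar r(m)$ only to conclude that every $\beta_i$ is zero. When all $b_i=0$ this is automatic, so the lemma holds with $4$ in place of $\bar r(m)$. Alignment preserves $b_i=0$, and the rest of Appendix~\ref{app:main} applies unchanged. \qed

\section{Identifiability of Quadratic Gating MoE}
\label{app:ident}
Each part of the next proposition refutes the printed form of \eqref{eq:source} and accounts for one correction. Parts (a) and (b) are the known symmetries \cite{jiang,zhang}. They apply to every expert function, including that of Proposition~\ref{prop:example}.

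\begin{proposition}
\label{prop:counter}
In (a) and (b), let the true components lie in the interior of $\Theta$.
\begin{enumerate}
\item[(a)] There is $G\in\cM$ with $N^*$ components such that $f_G=f_*$ and $\cL_1(G,G_*)>0$.
\item[(b)] If $N\geq2N^*$, there is $G\in\cM$ such that $f_G=f_*$ and every shift of $G$ has positive loss $\cL_1$.
\item[(c)] There is a model with $N^*=2$, $N=3$ and a poly-strongly identifiable expert, satisfying all the assumptions of \cite{source}, for which the conclusion of (b) holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G'$ be obtained from $G_*$ by adding a small vector $b\neq0$ to every $b_j^*$. For (a), take $G=G'$. For (b), take $G=G_*+G'$. This multiplies the numerator and the denominator of $f_*$ by $1+e^{b^\top x}$. Every shift of $G$ has $2N^*$ distinct atoms, so it differs from $G_*$.

For (c), let $d=q=1$, let $\mu$ be uniform on $\cX=[0,1]$, let $\Theta=[-2,2]^4$, and put
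\[
\cE(x,\eta)=\exp\big(\eta x+y\cos2\pi\eta+z\sin2\pi\eta\big),\qquad y=e^{x^2},\quad z=e^{x^3}.
\]
In the coordinates $(A,b,\eta)$, take $G_*=\delta_{(0,1,-1)}+\delta_{(0,0,1)}$ and $G=\delta_{(0,0,0)}$. Assumptions (A.1)--(A.3) hold, and the first true score is nonconstant. Since $\cE(x,\pm1)=e^{\pm x}\cE(x,0)$,
\[
f_*(x)=\frac{e^x\cE(x,-1)+\cE(x,1)}{e^x+1}=\cE(x,0)=f_G(x).
\]
Every shift of $G$ has one atom, so it differs from $G_*$.

It remains to check that the functions \eqref{eq:poly} are independent. Consider first the functions $x^\nu y^az^b\cE(x,\eta)$, indexed by $\nu,a,b\in\mathbb N$ and $\eta\in\RR$. The logarithm of the ratio of two of them is a nontrivial linear combination of $\log x,x,x^2,x^3,y,z$, so it tends to $\pm\infty$ as $x\to\infty$. They are therefore linearly independent on $\RR$, and by analyticity on $[0,1]$.

Next, $\partial_\eta^k\cE=B_{k,\eta}(x,y,z)\,\cE$ for a polynomial $B_{k,\eta}$. Its part of highest degree in $(y,z)$ is $(2\pi)^k(z\cos2\pi\eta-y\sin2\pi\eta)^k$, so that degree is exactly $k$. Suppose that $\sum_{j,k}P_{jk}(x)\,\partial_\eta^k\cE(x,\eta_j)=0$ a.e., with polynomials $P_{jk}$ and distinct $\eta_j$. By the previous paragraph, $\sum_kP_{jk}B_{k,\eta_j}=0$ in $\RR[x,y,z]$ for each $j$. Comparing degrees in $(y,z)$ gives $P_{jk}=0$ for all $j$ and $k$.
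\end{proof}

\begin{proposition}
\label{prop:example}
If $\mu$ has a Lebesgue density, then $\cE(x,\eta)=\exp\big(\sum_{u=1}^d\eta_ue^{x_u^3}\big)$ is both gated strongly identifiable and poly-strongly identifiable.
\end{proposition}

\begin{proof}
We prove the independence in Definition~\ref{def:gated} for derivatives of all orders, which gives both claims. A nontrivial relation has the form $\sum_kP_ke^{g_k}=0$. Here the $P_k$ are nonzero polynomials, and the exponents
\[
g_k(x)=s(x)+\sum_u\gamma_ux_u^3+\sum_u\eta_ue^{x_u^3}
\]
come from distinct triples $(s,\gamma,\eta)$. By analyticity, the relation holds on $\RR^d$. Choose a point $v$ with distinct positive coordinates at which no $P_k$ vanishes, and at which distinct polynomial parts of the $g_k$ take distinct values. Along $x=tv$ with $t\to\infty$, each difference $g_k-g_l$ with $k\neq l$ tends to $\pm\infty$ at least linearly. One term of the relation therefore dominates all the others, which is impossible.
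\end{proof}

\end{document}
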